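# From Stability Back to Griefing: Sharp Bounds for Large Mining Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An economy of small miners and co-existing blockchains can be modelled as a Fisher market, where *griefing* (paying to harm others) has been argued to lose its force. We determine how much force it keeps. A griefer commits money, the price-taking miners move to the new equilibrium, and we measure the total loss of those who lose, per dollar committed.

Suppose that rewards and budgets are fixed and that miners have CES utilities with exponent $\rho<0$. With $m$ chains, the worst case is exactly $1+|\rho|+\dots+|\rho|^{m-1}$. With any number of chains and an economy at most $N$ times larger than the attack, it is bounded for $\rho>-1$, asymptotic to $\ln N/(2\ln\ln N)$ at $\rho=-1$, and $\Theta(N^\gamma)$ for $\rho<-1$, with an explicit $\gamma\in(0,1/2)$. The same three regimes govern smooth homothetic economies with net substitutes, elastic participation and elastic rewards.

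For fixed rewards and quasi-CES utilities with $0<\rho<1$, the model in which griefing was thought to disappear, the worst case is $\Theta(\sqrt N)$, already with three chains. Finally, for miners with fixed budgets, square-root issuance is the threshold at which a common reward curve keeps the harm per dollar bounded for each CES exponent.

## 1 Introduction

Permissionless blockchains are secured by miners who choose freely where to put their resources. This freedom also lets a participant spend money only to hurt the others. Buterin [2] proposed to measure the threat by the *griefing factor*, the number of dollars of harm that one dollar can buy.

Cheung, Leonardos, Piliouras and Sridhar [8] showed that the Nash equilibrium of the mining oligopoly of [1] is griefable. They then passed to many small miners on several chains, identified this economy with a Fisher market with quasi-CES utilities, and proved that proportional response converges to its equilibrium. They concluded that griefing ceases to matter there, and that network growth, diversification and restricted mobility of resources all promote stability.

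The conclusion about griefing rests on the premise that a small miner does not move the market. But a small price change multiplied by a large market need not be small compared with the cost of causing it. Moreover, miners who respond to an attack carry it to other chains. So the question remains: *how much harm can one dollar do at a market equilibrium?*

**Model and contribution.** We let a griefer add spending to any chains, and compare the equilibria before and after. The *equilibrium griefing factor* is the total loss of the miners who lose, divided by the griefer's outlay (Definition 3).

In smooth economies, the worst case is governed by one number. Let $\sigma$ be a lower bound on the elasticity with which miners move between chains. Let $\eta$ be an upper bound on the elasticity of their overall activity, and $\varepsilon$ a lower bound on the elasticity of the supply of rewards. The *rigidity* is
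$$\mu=\max\Big\{0,\ \frac{\eta-\sigma}{\sigma+\varepsilon}\Big\}.\tag{1}$$
With $m$ chains, the worst case is proportional to $1+\mu+\dots+\mu^{m-1}$, and we obtain it exactly when budgets are fixed (Theorem 4). As a function of the ratio $N$ between the economy and the attack, it has a phase transition at $\mu=1$, above which it is $\Theta(N^{\gamma(\mu)})$ (Theorem 5). The quasi-CES model of [8] has infinitely elastic participation and is settled by Theorem 7. For fixed rewards and a common exponent $\rho$, the results are as follows.

| Miners | Exponent | Worst-case factor as $N\to\infty$ |
|---|---|---|
| CES, fixed budgets | $0\le\rho<1$ | tends to $1$ |
| CES, fixed budgets | $-1<\rho<0$ | tends to $1/(1+\rho)$ |
| CES, fixed budgets | $\rho=-1$ | $(1+o(1))\ln N/(2\ln\ln N)$ |
| CES, fixed budgets | $\rho<-1$ | $\Theta(N^{\gamma(-\rho)})$, e.g. $\Theta(N^{1/6})$ at $\rho=-4$ |
| quasi-linear | $\rho=1$ | at most $1$ |
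| quasi-CES | $0<\rho<1$ | $\Theta(\sqrt N)$ |

Thus growth, diversification and restricted mobility can each *increase* the worst-case harm per dollar. This contradicts no theorem of [8], but it shows that convergence to a market equilibrium does not protect miners from griefing.

The upper bounds for smooth economies come from a sum-of-squares identity, which reduces the whole economy to a scalar inequality for pairs of chains. Its equality case yields the extremal economy: a ladder of ever larger chains along which the shock alternates in sign.

**Case study.** Protocol designers control $\varepsilon$ through the issuance curve. For miners with fixed budgets and mobility at least $\sigma$, rewards that grow with elasticity at least $1/2$ bound the factor in terms of $\sigma$ alone. Conversely, a common curve that achieves such a bound for every $\sigma>0$ must pay at least $X^{1/2-o(1)}$ when total resources are $X$ (Theorem 8).

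**Other related works.** Buterin [3] studies attacks that drive validators out of a single chain, and the role of the reward curve in deterring them. Here the harm travels between chains. Large-market results [17, 10] concern a trader's own gain from manipulation, or total welfare, rather than harm per dollar.

Under gross substitutes, raising one budget benefits no other buyer. This is the competition monotonicity of Jain and Vazirani [14], and our bounds of $1$ are its elementary quantitative counterpart. Continuity of linear Fisher equilibria is studied in [16], and the effect of perturbations on the potentials of market dynamics in [7]. Paradoxical comparative statics are classical [12], and worst-case bounds for a multimarket Cournot paradox appear in [13].

The value $\rho=-1$ is a known boundary for the tatonnement analysis of [6] and for the tractability of exchange markets [4]. That *some* constant bounds the factor for $\rho>-1$ follows from diagonal dominance, in the spirit of [6]. To our knowledge, the exact formula, the growth laws at and beyond this boundary, and the results on quasi-CES utilities and issuance are new. Testing an equation against powers of its solution is a standard device from $L^p$-dissipativity [9]. The constant that defines $\gamma$ is known from the numerical index of real $L^p$ spaces [15].

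**Outline.** Section 2 treats smooth economies, Section 3 quasi-CES economies, and Section 4 issuance. Section 5 concludes. The proofs are in Appendices A and B.

## 2 Griefing at Market Equilibrium: Smooth Model

### 2.1 Model and Market Equilibrium Allocations

As in the Fisher market formulation of [8, Algorithm 1 and Appendix B], resources are measured in money and miners take prices as given. There are finitely many miners $i$ and chains $j$.

**Chains.** When the total spending on chain $j$ is $X$, the chain pays $R_j(X)>0$ coins in proportion to spending. A coin therefore costs $p_j=X/R_j(X)$. We assume that $R_j$ is $C^1$, and that its elasticity $\alpha_j(X)=XR_j'(X)/R_j(X)$ is nonnegative with supremum less than $1$. Then $X\mapsto p_j$ is an increasing bijection of $(0,\infty)$. The supply $Y_j(p_j):=R_j(X)$ has price elasticity $\varepsilon_j=\alpha_j/(1-\alpha_j)$. *Fixed rewards* correspond to $\varepsilon_j=0$.

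**Mobility.** Miner $i$ can mine a nonempty set $M_i$ of chains, and every chain lies in some $M_i$. Her valuation of coins is homogeneous of degree one. We describe it by its *price index* $P_i(p)$, the least cost of one unit of value. The index depends only on $(p_j)_{j\in M_i}$. We assume that it is $C^2$ and has positive partial derivatives in these prices. Her spending shares and her Allen–Uzawa elasticities of substitution are
$$s_{ij}=\frac{p_j\,\partial_jP_i}{P_i},\qquad \sigma^i_{jk}=\frac{P_i\,\partial_j\partial_kP_i}{\partial_jP_i\,\partial_kP_i}\quad(j\ne k\in M_i).$$
For the CES valuation $\big(\sum_j(v_{ij}x_j)^{\rho_i}\big)^{1/\rho_i}$ with $\rho_i<1$, all these elasticities equal $\sigma_i=1/(1-\rho_i)$, and
$$P_i(p)=\Big(\sum_{j\in M_i}(p_j/v_{ij})^{1-\sigma_i}\Big)^{1/(1-\sigma_i)}.\tag{2}$$
As usual, $\rho_i=0$ stands for Cobb–Douglas.

**Participation.** Miner $i$ has a capacity $K_i$. She spends $B_i=S_i(P_i)$ in total and $b_{ij}=B_is_{ij}$ on chain $j$, where $S_i:(0,\infty)\to(0,K_i]$ is $C^1$. At index $z$ she buys $S_i(z)/z$ units of value, a quantity that falls with elasticity $\eta_i(z)=1-zS_i'(z)/S_i(z)$. *Fixed budgets* correspond to $S_i\equiv K_i$, and so to $\eta_i=1$. We write $W=\sum_iK_i$.

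**Definition 1.** For $\sigma>0$, $\eta\ge1$ and $\varepsilon\ge0$, the class $\mathcal E(\sigma,\eta,\varepsilon)$ consists of the economies in which $\sigma^i_{jk}\ge\sigma$, $1\le\eta_i\le\eta$ and $\varepsilon_j\ge\varepsilon$ hold everywhere. Its rigidity $\mu$ is given by (1).

For example, a classical CES Fisher market with all $\rho_i\in[\rho,1)$ lies in $\mathcal E(1/(1-\rho),1,0)$, whose rigidity is $\max\{0,-\rho\}$.

An *attack* is a vector $a\ge0$ of additional spending, with outlay $|a|=\sum_ja_j$. An *equilibrium* under $a$ is a price vector $p>0$ such that
$$X_j:=p_jY_j(p_j)=a_j+\sum_ib_{ij}\qquad\text{for all }j.$$

**Lemma 2.** *An economy in $\mathcal E(\sigma,\eta,\varepsilon)$ has exactly one equilibrium under each attack $a$, and this equilibrium is a $C^1$ function of $a$.*

### 2.2 Equilibrium Griefing Factors

**Definition 3.** Let $p$ be the equilibrium without attack and $p'$ the equilibrium under $a\neq0$. The *loss* of miner $i$ and the *equilibrium griefing factor* of $a$ are
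$$\ell_i=\int_{P_i(p)}^{P_i(p')}\frac{S_i(z)}z\,dz,\qquad \operatorname{GF}(a)=\frac{\sum_i(\ell_i)_+}{|a|}.$$

The loss is the usual fall in surplus, measured in dollars. For a fixed budget it equals $K_i\ln(u_i/u_i')$, where $u_i$ and $u_i'$ are the values obtained before and after the attack.

Definition 3 differs from the griefing factor of [8] in three ways. First, the other miners respond. Second, the denominator is the whole outlay. An upper bound thus controls the absolute harm that a griefer of given capacity can do, a concern raised in [8, Section 2.3]. A griefer who keeps the coins she mines pays even less than $|a|$. Third, one miner's gain does not cancel another's loss.

### 2.3 Griefing in Mining Markets

Fix a class $\mathcal E(\sigma,\eta,\varepsilon)$. Let $\mathcal G_m$ be the supremum of $\operatorname{GF}(a)$ over all attacks on all of its economies with at most $m$ chains. Write $[m]_\mu=1+\mu+\dots+\mu^{m-1}$.

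**Theorem 4.** *For every $m\ge1$,*
$$\frac{[m]_\mu}{\eta+\varepsilon}\le\mathcal G_m\le\frac{[m]_\mu}{1+\varepsilon}.$$
*The bounds coincide when $\eta=1$. In particular, over CES Fisher markets with at most $m$ goods and exponent $\rho<0$, the supremum of the factor is exactly $1+|\rho|+\dots+|\rho|^{m-1}$.*

Our examples approach this value with attacks that are minute compared with the economy. The next theorem gives the worst case at each relative size. Let $\mathcal G(N)$ be the supremum of $\operatorname{GF}(a)$ over all economies in the class, with any number of chains, and all attacks with $W\le N|a|$.

For $\mu>1$, define $\gamma=\gamma(\mu)\in(0,1/2)$ by
$$\max_{0\le s\le1}\ \frac{s-s^{1/\gamma-1}}{1+s^{1/\gamma}}=\frac1{\sqrt\mu}.\tag{3}$$
The left side decreases continuously from $1$ to $0$ as $\gamma$ runs through $(0,1/2)$. Hence $\gamma(\mu)$ is well defined, and it increases from $0$ to $1/2$. For instance, $\gamma(4)=1/6$ and $\gamma(8)=1/4$.

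**Theorem 5.** *Fix $\sigma,\eta,\varepsilon$ and let $N\to\infty$.*

*(i) If $\mu<1$, then $\mathcal G(N)\le\frac1{(1+\varepsilon)(1-\mu)}$. For $\eta=1$, $\mathcal G(N)$ tends to this value.*

*(ii) If $\mu=1$, then $\mathcal G(N)=\Theta(\ln N/\ln\ln N)$. For $\eta=1$,*
$$\mathcal G(N)=\frac{1+o(1)}{2(1+\varepsilon)}\cdot\frac{\ln N}{\ln\ln N}.$$

*(iii) If $\mu>1$, then $\mathcal G(N)=\Theta(N^{\gamma(\mu)})$.*

*The lower bounds here and in Theorem 4 use only CES miners with elasticity $\sigma$, each active on at most two chains, and chains with $\varepsilon_j\equiv\varepsilon$.*

*Remark.* The examples for (iii) respect the large market assumption. The attack can be an arbitrarily small constant fraction of the one chain that it touches. Splitting miners into identical smaller ones leaves the factor unchanged. The examples have $\Theta(\log N)$ chains, and Theorem 4 shows that this many are needed.

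*Remark.* With fixed budgets and fixed rewards, the *signed* losses satisfy $\sum_i\ell_i\le|a|$ (Appendix A.1). In that case amplification is a redistribution: one dollar moves $\Theta(N^\gamma)$ dollars from some miners to others. In the example of Section 3, no miner gains.

Amplification does not require chains of different sizes. Given a $d$-regular bipartite graph of miners and chains, its *symmetric economy* has unit rewards and unit budgets. Each miner has an equally weighted CES valuation with exponent $\rho$ on her $d$ chains.

**Proposition 6.** *Let $d\ge3$ and $\rho<-(d/(d-2))^2$. There are $c>0$ and $\kappa\in(0,1)$, depending only on $d$ and $\rho$, with the following property. If the ball of radius $2L\ge2$ around a chain $o$ is a tree, then attacks on $o$ alone satisfy $\lim_{|a|\to0}\operatorname{GF}(a)\ge c\,\kappa^{-2L}$.*

In a random $d$-regular bipartite graph with $m$ chains, the ball of radius $\frac13\log_{d-1}m$ around a given chain is a tree with probability $1-o(1)$. So for every $\rho<-1$ and sufficiently large fixed $d$, a small attack on a typical symmetric economy has factor $m^{\Omega(1)}$.

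## 3 From Smooth Participation to Quasi-CES Utilities

We now turn to the market model of [8]. Rewards are fixed and normalized to $1$, so $p_j$ is the total spending on chain $j$. Miner $i$ maximizes
$$\Big(\sum_j(v_{ij}b_{ij}/p_j)^{\rho_i}\Big)^{1/\rho_i}-\sum_jb_{ij}\qquad\text{subject to }\sum_jb_{ij}\le K_i,$$
where $v_{ij}\ge0$ and $0<\rho_i\le1$. Her index is (2), or $\min_{j\in M_i} p_j/v_{ij}$ if $\rho_i=1$. She spends $K_i$ if $P_i<1$, nothing if $P_i>1$, and any amount up to $K_i$ if $P_i=1$. An equilibrium consists of positive prices and optimal spending with $p_j=a_j+\sum_ib_{ij}$.

Definition 3 applies with $S_i(z)=K_i\mathbf 1[z<1]$. The miner's profit is $K_i(1/P_i-1)_+$. So if $\ell_i>0$, her profit falls by an amount between $\ell_i$ and $\ell_i/P_i(p)$.

**Theorem 7.** *In a quasi-CES economy, equilibrium prices under a given attack are unique. Moreover:*

*(i) If $W\le N|a|$, then $\operatorname{GF}(a)\le2\sqrt N$.*

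*(ii) If all $\rho_i=1$, then $\operatorname{GF}(a)\le1$.*

*(iii) For every $\rho\in(0,1)$ there is $c_\rho>0$ with the following property. For all large $N$, some economy with three chains and three miners of exponent $\rho$ admits an attack with $W\le N|a|$ in which one miner loses at least $c_\rho\sqrt N\,|a|$ and no miner gains.*

The mechanism is simple. A diversified miner with spare capacity makes zero profit. When one of her chains becomes dearer, she withdraws from all of them. This makes her other chain cheaper and draws in a much larger diversified miner, who then crowds a third chain. The example needs no coincidence, since every active miner whose capacity does not bind has $P_i=1$.

## 4 Case Study: Square-Root Issuance

A Bitcoin-style reward does not depend on the total resources $X$, whereas Ethereum's proof-of-stake issuance grows like $\sqrt X$. Theorem 4 singles out the second curve.

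**Theorem 8.** *Suppose that budgets are fixed and that all chains use one reward curve $R$, as in Section 2.1, with elasticity $\alpha(X)$.*

*(i) Suppose that $\alpha(X)\ge1/2$ for all $X$, and that all elasticities of substitution are at least $\sigma\in(0,1]$. Then every attack has*
$$\operatorname{GF}(a)\le\frac{1+\sigma}{4\sigma},$$
*whatever the number of chains and the size of the economy.*

*(ii) If $\liminf_{X\to\infty}\alpha(X)<1/2$, then there is $\sigma>0$ such that the factor is unbounded over economies of CES miners with elasticity $\sigma$.*

*Consequently, a curve that keeps the factor bounded for each $\sigma>0$ satisfies $R(X)\ge X^{1/2-o(1)}$ as $X\to\infty$, and $R(X)=\sqrt X$ is such a curve.*

Fixed budgets matter here. For power curves and participation elasticity up to $\eta$, Theorem 5 shows that the factor is bounded exactly when $\alpha/(1-\alpha)>\eta-2\sigma$.

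## 5 Conclusions

In the classes studied here, a griefer with a vanishing share of the money inflicts losses that are a vanishing share of the economy. In that sense the large market intuition of [8] is correct. Her harm per dollar, however, stays bounded across a smooth class exactly when its rigidity is below one, and it reaches order $\sqrt N$ in the quasi-CES model. These results compare equilibria of price-taking miners. They do not cover losses during the adjustment, or strategic responses by large miners.

## A Omitted Proofs from Section 2

### A.1 The Equilibrium and Its Derivative

**Proof of Lemma 2.** We use a variant of the dual Eisenberg–Gale potential (see [5]):
$$\Psi(p)=\sum_j\Big(\int_1^{p_j}Y_j(z)\,dz-a_j\ln p_j\Big)-\sum_i\int_1^{P_i(p)}\frac{S_i(z)}z\,dz.$$
Let $x_{ij}=b_{ij}/p_j=\partial_jP_i\cdot S_i(P_i)/P_i$. Then $\partial_j\Psi=Y_j-a_j/p_j-\sum_ix_{ij}$, so the equilibria are the critical points of $\Psi$.

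For a vector $q$ indexed by chains, write $\mathbb E_iq=\sum_js_{ij}q_j$ and $Q_i=\mathbb E_iq$. Let $\ln p$ move in direction $q$. Since $\partial_jP_i$ is homogeneous of degree zero, the derivative of $\ln x_{ij}$ is $-\eta_iQ_i-\sum_{k\ne j}s_{ik}\sigma^i_{jk}(q_j-q_k)$. Hence $H=\operatorname{diag}(p)\nabla^2\Psi\operatorname{diag}(p)$ satisfies
$$(Hq)_j=(\varepsilon_jX_j+a_j)q_j+\sum_ib_{ij}\Big[\eta_iQ_i+\sum_{k\ne j}s_{ik}\sigma^i_{jk}(q_j-q_k)\Big].\tag{4}$$
It follows that $q^\top Hq\ge\sum_iB_i\big(Q_i^2+\sigma\operatorname{Var}_iq\big)>0$ for $q\ne0$. Thus $\Psi$ is strictly convex. This gives uniqueness, and the implicit function theorem gives $C^1$ dependence on $a$.

For existence, minimize $\Psi$ over a cube with sides $[\underline p,\bar p]$. Choose $\bar p$ so that $\bar pY_j(\bar p)>W+|a|$ for all $j$. Then $\partial_j\Psi>0$ whenever $p_j=\bar p$.

Now let $p_j=\underline p$, pick $i$ with $j\in M_i$, and put $\sigma_0=\min\{\sigma,1\}$. The function $P_i^{-\sigma_0}\partial_jP_i$ is homogeneous of degree $-\sigma_0$ and nondecreasing in each $p_k$ with $k\ne j$. So it is at least a positive constant times $\underline p^{-\sigma_0}$. Also, $S_i(P_i)P_i^{\sigma_0-1}$ has a positive lower bound independent of $\underline p$. Therefore $x_{ij}\to\infty$ uniformly on this face as $\underline p\to0$, and $\partial_j\Psi<0$ there for small $\underline p$. The minimizer is then interior. ∎

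Fix an attack $a$, and let $p(t)$ be the equilibrium under $ta$ for $t\in[0,1]$. From now on, $q=\frac d{dt}\ln p(t)$. Differentiating the equilibrium condition gives $Hq=a$, where $H$ is given by (4) with $ta$ in place of $a$. The loss of miner $i$ grows at rate $B_iQ_i$, so
$$\sum_i(\ell_i)_+\le\int_0^1\sum_iB_i(Q_i)_+\,dt.\tag{5}$$
Define
$$\omega_i=(\eta_i+\varepsilon)B_i,\qquad \nu_j=(\varepsilon_j-\varepsilon)X_j+(1+\varepsilon)ta_j,\qquad \Lambda_i(\phi)=\frac{\mathbb E_i[q\phi]+\mu\,\mathbb E_iq\,\mathbb E_i\phi}{1+\mu}.$$
Call $\phi$ *comonotone* if $(q_j-q_k)(\phi_j-\phi_k)\ge0$ for all $j,k$. We claim that every comonotone $\phi$ satisfies
$$\sum_ja_j\phi_j\ \ge\ \sum_j\nu_jq_j\phi_j+\sum_i\omega_i\Lambda_i(\phi),\tag{6}$$
with equality when $\phi$ is constant.

Indeed, $\varepsilon_jX_j+ta_j=\nu_j+\varepsilon\sum_ib_{ij}$. So by (4), $\phi^\top Hq$ equals $\sum_j\nu_jq_j\phi_j$ plus, for each miner, the term
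$$B_i\Big[(\eta_i+\varepsilon)Q_i\,\mathbb E_i\phi+\frac12\sum_{j\ne k}s_{ij}s_{ik}(\sigma^i_{jk}+\varepsilon)(q_j-q_k)(\phi_j-\phi_k)\Big].$$
By (1), $\sigma^i_{jk}+\varepsilon\ge(\eta_i+\varepsilon)/(1+\mu)$. The term is therefore at least $\omega_i[Q_i\mathbb E_i\phi+\operatorname{Cov}_i(q,\phi)/(1+\mu)]=\omega_i\Lambda_i(\phi)$, which proves (6).

Taking $\phi\equiv1$ gives
$$|a|=\sum_j\nu_jq_j+\sum_i\omega_iQ_i.\tag{7}$$
Taking $\phi=q$ gives $t\sum_ja_jq_j^2\le\sum_ja_jq_j$. By Cauchy–Schwarz, for $t>0$,
$$\sum_ja_j|q_j|\le|a|/t.\tag{8}$$
With fixed budgets and rewards, (7) reads $\sum_iB_iQ_i=|a|-t\sum_ja_jq_j\le|a|$. Integrating proves the remark on signed losses.

### A.2 Upper Bounds

For nonnegative arguments, define
$$D(x,\beta;y,\beta')=\big(\sqrt{x\beta}+\sqrt{y\beta'}\big)^2-\mu\big(\sqrt{x\beta'}-\sqrt{y\beta}\big)^2.$$
This expression is symmetric in its two pairs and homogeneous of degree one in $(x,y)$.

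**Lemma 9.** *Fix $t$ and $\Delta\ge0$. Let $F_j\ge1$ be numbers with $F_j\ge F_k$ whenever $|q_j|>|q_k|$. Suppose that*
$$D(|q_j|,F_j+\theta;\,|q_k|,F_k-\theta)\ge-\Delta\qquad\text{for all }j\ne k\text{ and }\theta=\pm1.$$
*Then*
$$2(1+\varepsilon)\sum_iB_i(Q_i)_+\le\sum_ja_j(1+F_j)+\Delta(\eta+\varepsilon)W.$$

*Proof.* Write $q_j=e_j|q_j|$ with $e_j=\pm1$, and put $\phi_j=e_jF_j$. This vector is comonotone. Fix $i$ and choose $\theta=\pm1$ with $\theta Q_i=|Q_i|$. Then $\phi_j-\theta=e_j\beta_j$, where $\beta_j=F_j-\theta e_j\ge0$. Put $\psi_j=e_j\sqrt{|q_j|\beta_j}$. Expanding the squares verifies the identity
$$\Lambda_i(\phi-\theta)=(\mathbb E_i\psi)^2+\frac1{2(1+\mu)}\sum_{j,k}s_{ij}s_{ik}\Big[(\psi_j-\psi_k)^2+\mu e_je_k\Big(\sqrt{|q_j|\beta_k}-\sqrt{|q_k|\beta_j}\Big)^2\Big].$$
If $e_j=e_k$, the bracket is nonnegative. Otherwise it equals $D(|q_j|,\beta_j;|q_k|,\beta_k)$, which is at least $-\Delta$. Since $\Lambda_i(1)=Q_i$, we obtain $\Lambda_i(\phi)\ge|Q_i|-\Delta$. Now (6) gives
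$$\sum_ja_jF_j\ge\sum_j\nu_j|q_j|+\sum_i\omega_i|Q_i|-\Delta\sum_i\omega_i.$$
Add (7), and use $\nu_j\ge0$ and $(1+\varepsilon)B_i\le\omega_i\le(\eta+\varepsilon)K_i$. ∎

**Proof of Theorem 4, upper bound.** If $\mu=0$, apply Lemma 9 with $F_j=1$ and $\Delta=0$, and then (5).

Let $\mu>0$ and put $\Phi_k=2[k]_\mu-1$. Then $\Phi_1=1$ and $\Phi_{k+1}=\mu\Phi_k+1+\mu$. Since the bound is nondecreasing in $m$, we may assume that there are exactly $m$ chains. Fix $t$, and order the chains so that $x_k=|q_k|$ is nonincreasing. With the convention $0/0=0$, set
$$F_1=\Phi_m,\qquad F_{k+1}=\max\Big\{\frac{F_k-1-\mu}\mu,\ \frac{x_{k+1}}{x_k}F_k\Big\}.$$
By induction, $F_k\ge\Phi_{m+1-k}\ge1$. The sequence is nonincreasing, because $(1-\mu)F\le1+\mu$ for $0\le F\le\Phi_m$.

Take $j<k$ and $\theta=\pm1$. Put $x=x_j$, $y=x_k$, $\beta=F_j+\theta$ and $\beta'=F_k-\theta$. Note that $\beta\ge\Phi_2-1=2\mu$. The recursion gives $xF_k\ge yF_j$. Equality holds if every step from $j$ to $k$ uses the second term of the maximum. If some step uses the first term, then $\mu(F_k+1)\le F_j-1$. We have
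$$x\beta'-y\beta=(xF_k-yF_j)-\theta(x+y),$$
and there are two cases.

- If this quantity is nonpositive, or if $xF_k=yF_j$, then its absolute value is at most $2x\le x\beta/\mu$.
- Otherwise, $0<x\beta'-y\beta\le x(F_k+1)\le x\beta/\mu$.

In both cases,
$$\mu\big(\sqrt{x\beta'}-\sqrt{y\beta}\big)^2\le\mu|x\beta'-y\beta|\le x\beta,$$
so $D\ge0$. Lemma 9 applies with $\Delta=0$ and $1+F_j\le2[m]_\mu$. Together with (5), this proves the bound. ∎

**Proof of Theorem 5, upper bounds.** Part (i) follows from Theorem 4. For the rest, define
$$r(\lambda)=\Big(\frac{\sqrt\mu-\sqrt\lambda}{1+\sqrt{\mu\lambda}}\Big)^2.\tag{9}$$
Let $\mu\ge1$ and $y=\lambda x$ with $0\le\lambda\le1$. Then $D(x,\beta;y,\beta')\ge0$ whenever
$$\text{(a)}\ \ r(\lambda)\beta'\le\beta\qquad\text{and}\qquad\text{(b)}\ \ \lambda\beta-\beta'\le\beta/\mu.$$
Indeed, if $\beta'\ge\lambda\beta$, then (a) rearranges to $\sqrt\mu(\sqrt{\beta'}-\sqrt{\lambda\beta})\le\sqrt\beta+\sqrt{\lambda\beta'}$. If $\beta'<\lambda\beta$, then (b) gives $\mu(\sqrt{\lambda\beta}-\sqrt{\beta'})^2\le\beta$.

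We shall choose a nondecreasing $F:[0,\infty)\to[1,\infty)$ and a number $x_0$ such that (a) and (b) hold for $\beta=F(x)+\theta$ and $\beta'=F(y)-\theta$, whenever $x\ge x_0$, $y\le x$ and $\theta=\pm1$. For $y\le x<x_0$ we trivially have $D\ge-\Delta_0$, where $\Delta_0=\mu x_0(F(x_0)+1)$. So for any $\tau>0$, Lemma 9 applies with $F_j=F(|q_j|/\tau)$ and $\Delta=\tau\Delta_0$.

Let $\bar F\ge F$ be concave and increasing. Jensen's inequality, (8) and (5) then give
$$2(1+\varepsilon)\operatorname{GF}(a)\le1+\int_0^1\bar F\Big(\frac1{t\tau}\Big)dt+\tau\Delta_0(\eta+\varepsilon)N.\tag{10}$$
To verify (a), it suffices to check that $r(\lambda)(F(y)+1)\le F(x)-1$.

*Part (ii).* Here $\mu=1$, so (b) is automatic and $r(\lambda)\le1/(1+4\sqrt\lambda)$. For a real $k\ge2$, take $F(x)=k+(\ln x)_+/\ln k$ and $x_0=k^2$.

- If $\lambda\le k^{-2}$, then $F(y)\le F(x)-2$, which gives (a).
- If $\lambda>k^{-2}$, then (a) follows from $(1+4/k)(F(x)-1)\ge F(x)+1$.

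Now $\Delta_0=k^2(k+3)$. Choose $\bar F(x)=k+\ln(1+x)/\ln k$, $\tau=1/(N\Delta_0)$ and $k=\ln N/(\ln\ln N)^2$. The right side of (10) is at most
$$k+\frac{\ln(N\Delta_0)}{\ln k}+O(1)=(1+o(1))\frac{\ln N}{\ln\ln N}.$$

*Part (iii).* Put $\delta=\gamma/(1-\gamma)\in(0,1)$. Under the substitution $\sqrt\lambda=s^{1/\gamma-1}$, the inequality $r(\lambda)\lambda^\delta\le1$ becomes $\sqrt\mu(s-s^{1/\gamma-1})\le1+s^{1/\gamma}$. So (3) says that
$$r(\lambda)\lambda^\delta\le1\text{ on }[0,1],\text{ with equality at some }\lambda_*\in(0,1).\tag{11}$$
The function $r$ decreases strictly from $r(0)=\mu>1$ to $r(1)<1$, and $r(\lambda)\lambda^\delta<1$ wherever $r(\lambda)\le1$. By continuity there are $\lambda_1$ and $\zeta>0$ such that $r(\lambda_1)>1$ and $r(\lambda)\lambda^\delta\le1-\zeta$ on $[\lambda_1,1]$.

Choose $c>1$ with $r(\lambda_1)(c-1)\ge c+1$, and let $F(x)=\max\{1,x^\delta-c\}$. Take $x_0$ so large that
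$$\zeta x_0^\delta\ge c+1\qquad\text{and}\qquad x_0^\delta-c-1\ge\mu(c+1).$$
Let $x\ge x_0$. If $F(y)=1$, then (a) holds because $2\mu\le F(x)-1$. Otherwise (a) follows from
$$\big(1-r(\lambda)\lambda^\delta\big)x^\delta+r(\lambda)(c-1)\ge c+1.$$
Both terms on the left are nonnegative. The second suffices when $\lambda\le\lambda_1$, and the first when $\lambda\ge\lambda_1$.

For (b), note that $\beta\le x^\delta$ and $\beta'\ge\lambda x^\delta-c-1$. Hence $\lambda\beta-\beta'\le c+1\le\beta/\mu$.

With $\bar F(x)=1+x^\delta$, inequality (10) gives $\operatorname{GF}(a)=O(1+\tau^{-\delta}+\tau N)$. The choice $\tau=N^{-1/(1+\delta)}$ yields $O(N^\gamma)$. ∎

### A.3 Lower Bounds

**Lemma 10.** *Let $\mu>0$ and $0<\lambda_0<\min\{1,\mu\}$. There are $c,C>0$, depending only on $\sigma,\eta,\varepsilon,\lambda_0$, such that the following holds. Let $0<\lambda\le\lambda_0$, $0<\xi\le c\sqrt\lambda$ and $m\ge2$, and let $r=r(\lambda)$ be given by (9). Then some economy in $\mathcal E(\sigma,\eta,\varepsilon)$ with $m$ chains admits an attack with*
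$$\operatorname{GF}(a)\ge\Big(1-\frac{C\xi}{\sqrt\lambda}\Big)\frac{[m]_r}{\eta+\varepsilon},\qquad\frac W{|a|}\le\frac{C\,[m]_{r/\lambda}}{\xi\sqrt\lambda}.$$

*Proof.* We prescribe both equilibria and then choose the sizes of the miners so that all chains clear exactly. All implied constants depend only on $\sigma,\eta,\varepsilon,\lambda_0$.

*The economy.* Let $w=(\lambda+\sqrt{\lambda/\mu})/(1+\lambda)\in(0,1)$. Miner $k<m$ has the CES index $\big(wp_k^{1-\sigma}+(1-w)p_{k+1}^{1-\sigma}\big)^{1/(1-\sigma)}$. Miner $m$ has index $p_m$.

Let $S_k=B_kS$, where $S$ is a fixed bounded $C^1$ function with $1-zS'/S\in[1,\eta]$ and $S(z)=z^{1-\eta}$ for $z\ge1/e$. Take $K_k=B_k\sup S$. Let $X_k$ be the spending on chain $k$ at prices $p\equiv1$. Give this chain the curve $R_k(X)=X_k^{1-\alpha}X^\alpha$ with $\alpha=\varepsilon/(1+\varepsilon)$. Then $Y_k(p_k)=X_kp_k^\varepsilon$, and $p\equiv1$ is the equilibrium without attack, for any positive $B_1,\dots,B_m$.

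*The attack.* Prescribe $\ln p_k'=y_k:=\xi(-\lambda)^{k-1}$, with $\xi\le1$. Let $\pi(y)$ be the two-chain index at prices $(e^y,e^{-\lambda y})$, and define
$$f(y)=w\big(e^{\varepsilon y}-\pi(y)^{\sigma-\eta}e^{-\sigma y}\big),\qquad g(y)=(1-w)\big(e^{-\varepsilon\lambda y}-\pi(y)^{\sigma-\eta}e^{\sigma\lambda y}\big).$$
Put $h_k=B_kf(y_k)$ for $k<m$, and $h_m=B_m(e^{\varepsilon y_m}-e^{-\eta y_m})$. At $p'$, supply minus the miners' demand equals $h_1$ on chain $1$, and $B_kg(y_k)+h_{k+1}$ on chain $k+1$.

Set $B_1=1$, and determine $B_{k+1}$ from $h_{k+1}=-B_kg(y_k)$. Attack chain $1$ only, with $a_1=e^\xi h_1$. Then $p'$ is the equilibrium under this attack, provided that $a_1$ and all the $B_k$ are positive.

*Estimates.* We have $\pi'(0)=w-(1-w)\lambda=\sqrt{\lambda/\mu}$. Direct computation gives
$$f'(0)=(\sigma+\varepsilon)\sqrt{\frac\lambda\mu}\,\frac{(1+\sqrt{\mu\lambda})^2}{1+\lambda},\qquad g'(0)=rf'(0),\qquad f'(0)+g'(0)=(\eta+\varepsilon)\pi'(0).$$
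The derivatives $f'(0)$, $g'(0)$ and $\pi'(0)$ are all $\Theta(\sqrt\lambda)$. The second derivatives of $f$, $g$ and $\pi$ are $O(1)$ on $[-1,1]$. So for small $c$, both $f(y_k)$ and $g(y_k)$ have the sign of $y_k$. This proves positivity, and gives
$$h_{k+1}=-r\,h_k\big(1+O(|y_k|/\sqrt\lambda)\big).$$
Since $\sum_k|y_k|=O(\xi)$, it follows, uniformly in $k$ and $m$, that
$$h_k=(-r)^{k-1}|a|\big(1+O(\xi/\sqrt\lambda)\big).$$

For $k<m$, the loss is $\ell_k=B_k\int_1^{\pi(y_k)}z^{-\eta}dz$. Up to a factor $1+O(\xi/\sqrt\lambda)$, it equals $(1+r)h_k/(\eta+\varepsilon)$. Up to the same factor, $\ell_m$ equals $h_m/(\eta+\varepsilon)$. Summing over odd $k$ proves the first claim. The second follows from
$$B_k=O\Big(\frac{|h_k|}{\sqrt\lambda\,|y_k|}\Big)=O\Big(\frac{|a|\,(r/\lambda)^{k-1}}{\xi\sqrt\lambda}\Big).$$
Note also that $a_1/X_1=O(\xi)$. ∎

**Proof of Theorems 4 and 5, lower bounds.** One miner with fixed budget $K$, on one chain with $\varepsilon_1\equiv\varepsilon$, loses $K\ln(1+|a|/K)/(1+\varepsilon)$. Letting $|a|\to0$ settles Theorem 4 when $m=1$ or $\mu=0$. Otherwise, apply Lemma 10 with $\xi=\lambda\to0$, so that $r\to\mu$. This proves Theorem 4. Since $\mathcal G(N)$ increases to $\sup_m\mathcal G_m$, it also completes Theorem 5(i).

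For (ii), take $\xi=\lambda=(m\ln m)^{-2}$. Then $1-4\sqrt\lambda\le r\le1$, so $[m]_r=(1-o(1))m$. Moreover, $W/|a|\le\exp((2+o(1))m\ln m)$. We may therefore take $m=(1-o(1))\ln N/(2\ln\ln N)$, and the factor is at least $(1-o(1))m/(\eta+\varepsilon)$.

For (iii), take $\lambda=\lambda_*$ from (11), and let $\xi$ be a small constant. Then $r=\lambda^{-\delta}=(r/\lambda)^\gamma>1$. Lemma 10 gives $W/|a|=O((r/\lambda)^m)$ and $\operatorname{GF}(a)=\Omega(r^m)$. Choosing $m=\log_{r/\lambda}N-O(1)$ gives $\Omega(N^\gamma)$. ∎

**Proof of Proposition 6.** Here $\sigma=1/(1-\rho)$, $\mu=-\rho$, and the initial equilibrium is $p\equiv1$. Let $T$ be the operator that averages over neighbours in the graph. At $t=0$ and for a unit attack on $o$, equation (4) gives
$$Hq=\sigma q+(1-\sigma)T^2q=\mathbf 1_o,\qquad Q=Tq.$$
The limit to be bounded is $\sum_i(Q_i)_+$.

We test against a truncated spherical function of the tree (see [11]). Define
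$$c_0=1,\qquad c_1=\mu^{-1/2},\qquad(d-1)c_{k+1}=d\mu^{-1/2}c_k+c_{k-1}.$$
Let $\kappa$ be the positive root of $(d-1)\kappa^2=d\mu^{-1/2}\kappa+1$. The hypothesis on $\rho$ gives $\kappa<1$. Also $c_1\le\kappa$, so $0<c_k\le\kappa^k$ by induction. On the $d$-regular tree, the function equal to $\mathrm i^kc_k$ at distance $k$ from the root is an eigenfunction of $T$ with eigenvalue $\mathrm i/\sqrt\mu$.

Let $\phi_j=(-1)^kc_{2k}$ if chain $j$ is at distance $2k\le2L$ from $o$, and let $\phi_j=0$ otherwise. Since $\sigma-(1-\sigma)/\mu=0$, the vector $H\phi$ vanishes within distance $2L-2$ of $o$. Elsewhere $|H\phi|\le\kappa^{2L-2}$. Therefore
$$1=\phi^\top Hq=q^\top H\phi\le\kappa^{2L-2}\|q\|_1.$$
Finally, $\sigma q=\mathbf 1_o-(1-\sigma)TQ$, and $\sum_iQ_i=1$ by (7). Hence $\sigma\|q\|_1\le1+\|Q\|_1=2\sum_i(Q_i)_+$. The claim follows with $c=\sigma\kappa^2/2$. ∎

## B Omitted Proofs from Sections 3 and 4

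**Proof of Theorem 7.** Let $y=\ln p$. For $0<\rho_i\le1$, the function $y\mapsto\ln P_i(e^y)$ is a negative multiple of a log-sum-exp, or a minimum of affine functions. So it is concave, and every optimal vector of spending shares is a supergradient. It follows that
$$V_i(y)=K_i\min\{0,\ln P_i(e^y)\}$$
is concave, and that every optimal spending vector $b_i$ is a supergradient of $V_i$. Moreover, $\ell_i=V_i(y')-V_i(y)$.

Supergradients of a concave function satisfy $(b_i'-b_i)\cdot(y'-y)\le0$. For two equilibria under the same attack, summing over $i$ gives $\sum_j(p_j'-p_j)\ln(p_j'/p_j)\le0$, so $p'=p$.

Now let $p$ and $p'$ be the equilibria without and with the attack. The same argument gives
$$\sum_j(p_j'-a_j-p_j)\ln(p_j'/p_j)\le0.\tag{12}$$
Since $\ell_i\le b_i\cdot(y'-y)$, we also have
$$\sum_i(\ell_i)_+\le\sum_jp_j\big(\ln(p_j'/p_j)\big)_+.\tag{13}$$

*Part (i).* We have $p_j'\ge a_j$ and
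$$2\Big(1-\sqrt{p_j/p_j'}\Big)\le\ln(p_j'/p_j)\le2\Big(\sqrt{p_j'/p_j}-1\Big).$$
Apply the lower bound to $(p_j'-a_j)\ln(p_j'/p_j)$ and the upper bound to $p_j\ln(p_j'/p_j)$. The $j$th term of (12) is then at least $2(\sqrt{p_j'}-\sqrt{p_j})^2-2a_j$. Hence $\sum_j(\sqrt{p_j'}-\sqrt{p_j})^2\le|a|$. By (13), Cauchy–Schwarz and $\sum_jp_j\le W$,
$$\sum_i(\ell_i)_+\le2\sum_j\sqrt{p_j}\,\Big|\sqrt{p_j'}-\sqrt{p_j}\Big|\le2\sqrt{W|a|}.$$

*Part (ii).* Let $J=\{j:p_j'>p_j\}$. A miner who spends on $J$ after the attack has $P_i(p)<P_i(p')\le1$. So she spent all of $K_i$ before it. Every chain $k$ that she used then satisfies $p_k/v_{ik}=P_i(p)<P_i(p')\le p_k'/v_{ik}$, and therefore lies in $J$. Thus $\sum_{j\in J}(p_j'-a_j)\le\sum_{j\in J}p_j$. By (13), the total loss is at most $\sum_{j\in J}(p_j'-p_j)\le|a|$.

*Part (iii).* Let $\sigma=1/(1-\rho)>1$ and $n\ge1$. The initial spending vectors and the capacities are
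$$b_1=(1,n,0),\quad b_2=(0,n^2,n^2),\quad b_3=(0,0,n^2),\qquad K=(2+2n,\ 4n^2,\ n^2).$$
The prices are $p=(1,\,n+n^2,\,2n^2)$. Choose the weights in (2) so that these spending shares are optimal at $p$, with $P_1=P_2=1$ and $P_3=1/2$. This is an equilibrium.

Fix a small $\xi>0$, depending only on $\rho$. Prescribe $p_j'=z_jp_j$, where $\zeta_j=z_j^{1-\sigma}$ is given by
$$\zeta=(1-\xi,\ 1+\xi/n,\ 1-\xi/n).$$
Since $\zeta_1+n\zeta_2=1+n$ and $\zeta_2+\zeta_3=2$, the indices of miners 1 and 2 remain equal to $1$. For these two miners, the spending $b_{ij}'=\theta_ib_{ij}\zeta_j$ is therefore optimal for any $\theta_i\in[0,2]$. Miner 3 still spends $n^2$, because $z_3<2$. Chains 3, 2 and 1 clear exactly when
$$\theta_2=\frac{2z_3-1}{\zeta_3},\qquad\theta_1=(n+1)\frac{z_2}{\zeta_2}-n\theta_2,\qquad a=(z_1-\theta_1\zeta_1,\ 0,\ 0).$$
With constants depending only on $\rho$, we get $1<\theta_2\le1+O(\xi/n)$. It follows that $1-O(\xi)\le\theta_1<1$, and then that $\xi\le|a|\le O(\xi)$. So for small $\xi$ this is an equilibrium under $a$, for every $n$.

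Miners 1 and 2 have zero profit before and after the attack. Miner 3 loses
$$\ell_3=n^2\ln z_3\ge\frac{n\xi}{\sigma-1}=\Omega(n|a|).$$
Finally, $W\le9n^2$, so we may take $n=\sqrt{\xi N}/3$. ∎

**Proof of Theorem 8.** *Part (i).* The economy lies in $\mathcal E(\sigma,1,1)$, whose rigidity is $\mu=(1-\sigma)/(1+\sigma)<1$. Theorem 4 gives
$$\operatorname{GF}(a)\le\frac1{2(1-\mu)}=\frac{1+\sigma}{4\sigma}.$$

*Part (ii).* There is $\bar\varepsilon\in(0,1)$ such that $\alpha(X)/(1-\alpha(X))\le\bar\varepsilon$ for arbitrarily large $X$. Fix $0<\sigma<(1-\bar\varepsilon)/2$, so that $\bar\mu=(1-\sigma)/(\sigma+\bar\varepsilon)>1$. Fix an even $m\ge2$, and choose such points $X_1<\dots<X_m$.

Miner $k<m$ spends $b_{k,k+1}=\sqrt{X_kX_{k+1}}$ on chain $k+1$. Every miner $k\le m$ spends $b_{kk}=X_k-b_{k-1,k}$ on chain $k$, where $b_{01}=0$. Choose fixed budgets and CES weights, with elasticity $\sigma$, that make this spending optimal at the prices $X_k/R(X_k)$. This is an equilibrium.

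Consider a unit attack on chain 1 at $t=0$, and put $z_k=X_kq_k$. By (4),
$$(\sigma+\varepsilon_k)z_k+(1-\sigma)\sum_is_{ik}B_iQ_i=\mathbf 1[k=1],\qquad B_iQ_i=\sum_k\frac{b_{ik}}{X_k}z_k.$$
Let all the ratios $X_{k+1}/X_k$ tend to infinity, along a sequence on which each $\varepsilon_k\in[0,\bar\varepsilon]$ converges. Then $b_{kk}/X_k\to1$ for all $k$. For $k<m$, we also have $b_{k,k+1}/X_{k+1}\to0$ and $s_{k,k+1}\to1$. With $z_0=0$, the system converges to
$$(\sigma+\varepsilon_k)z_k+(1-\sigma)z_{k-1}=\mathbf 1[k=1]\quad(k<m),\qquad(1+\varepsilon_m)z_m+(1-\sigma)z_{m-1}=0.$$
This system is triangular with positive diagonal, so the solutions converge as well. The marginal loss $B_{m-1}Q_{m-1}$ therefore tends to $z_{m-1}\ge\bar\mu^{m-2}$, where the sign is positive because $m-1$ is odd. Taking small attacks and letting $m$ grow proves (ii).

For the last assertion, (ii) forces $\liminf_{X\to\infty}\alpha(X)\ge1/2$. Integrating $d\ln R=\alpha\,d\ln X$ gives $R(X)\ge X^{1/2-o(1)}$, and (i) applies to $R(X)=\sqrt X$. ∎
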